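\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Snap}{Snap}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Dynamic Regret without Small Gradients:\\ Optimal Bounds for Every Profile of Minimizer Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

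\begin{document}
\maketitle

\begin{abstract}
For strongly convex and smooth losses, dynamic regret is known to scale with the squared path-length of the minimizers, provided that the gradients at the minimizers are small. This condition typically fails when a constraint binds, and the guarantee then falls back to the ordinary path-length. We remove the condition. Our algorithm makes the same queries as online multiple gradient descent, but moves its iterate onto nearby constraints before playing it. On polytopes, smooth convex bodies and their nondegenerate intersections, its regret is $O(1+\min_{\delta\ge0}\{T\delta^2+\sum_t(\Delta_t-\delta)_+\})$, where $\Delta_t$ is the length of the $t$-th step of the minimizers. For steps of length $T^{-1/2}$, the bound drops from $O(\sqrt T)$ to $O(1)$. We prove a matching lower bound for every prescribed list of step lengths, so one algorithm is optimal for all regularities that are symmetric and monotone in the steps. We also identify exactly the domains on which such bounds hold. Finally, on an arbitrary convex body, we construct one algorithm that matches, up to constants, every convex additive bound that any learner can guarantee.
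\end{abstract}

\noindent\textbf{Keywords:} Dynamic regret, Squared path-length, Active constraints, Lower bounds

\section{Introduction}

Online convex optimization models decisions made under changing losses. In round $t$, a learner commits to a point $x_t$ of a convex set $\X$, after which a convex loss $f_t$ is disclosed and the learner pays $f_t(x_t)$. In a drifting environment, a natural measure of performance is the \emph{dynamic regret}
\[
R_T=\sum_{t=1}^T\Big(f_t(x_t)-\min_{x\in\X}f_t(x)\Big).
\]
No learner keeps $R_T$ sublinear on all sequences. Guarantees are therefore stated through the steps $\Delta_t=\|x_t^*-x_{t-1}^*\|$ of the minimizers $x_t^*$, usually by means of the path-length and the squared path-length
\[
P_T^*=\sum_{t=2}^T\Delta_t,\qquad S_T^*=\sum_{t=2}^T\Delta_t^2 .
\]

Suppose that the losses are strongly convex and $L$-smooth, with gradients bounded by $G$. The main theorem of \citet{Zhang17} concerns online multiple gradient descent (OMGD), which takes a constant number of gradient steps per round. After its free parameter is optimized, and apart from the initial error, the theorem reads
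\begin{equation}\label{eq:old}
R_T=O\Big(\min\big\{GP_T^*,\ LS_T^*+\sqrt{\Gamma_TS_T^*}\big\}\Big),\qquad \Gamma_T=\sum_{t=1}^T\|\nabla f_t(x_t^*)\|^2 .
\end{equation}
This yields $O(S_T^*)$ when $\Gamma_T=O(S_T^*)$. If constraints bind in a constant fraction of the rounds, however, $\Gamma_T$ can be of order $G^2T$. Since $P_T^*\le\sqrt{TS_T^*}$, the second bound then adds nothing to the first.

The weakness lies in the algorithm. On $[0,1]$, let the losses alternate between $\frac L2(x-\sigma)^2$ and $\frac L2x^2+\frac G2x$. OMGD with step size $1/L$ plays the previous minimizer and loses at least $G\sigma/2$ in every second round. The point $0$ loses at most $L\sigma^2/2$ in any round. Stopping short of a constraint has a first-order cost, whereas moving onto it unnecessarily has a second-order cost.

We ask how much can be gained from this asymmetry when the minimizers travel freely through $\X$. The answer involves a regularity that we call the \emph{excess path-length}, $\sum_t(\Delta_t-\delta)_+$, which counts only the part of each step beyond a threshold $\delta$. Our contributions are as follows.
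\begin{itemize}
\item On polytopes, smooth convex bodies and their nondegenerate intersections, we obtain
\[
R_T=O\Big(1+\min_{\delta\ge0}\Big\{T\delta^2+\sum_{t}(\Delta_t-\delta)_+\Big\}\Big)
\]
with no condition on $\Gamma_T$ and no knowledge of the steps. If all steps are at most $\sigma$, this improves $O(T\sigma)$ to $O(T\sigma^2)$. In terms of $S_T^*$ alone, it improves $O(\sqrt{TS_T^*})$ to $O(T^{1/3}(S_T^*)^{2/3})$. Both bounds in \eqref{eq:old} are retained. The result extends to semi-strongly convex losses and, in a modified form, to semidefinite constraints.
\item We prove a matching lower bound on every convex body and for \emph{every} list of step lengths. We also show that the geometry of $\X$ cannot be ignored. On three simple domains, the optimal regret under steps of size $\sigma$ is of order $T\sigma^2$, $T\sigma^{4/3}$ and $T\sigma$, respectively.
\item We show that the geometric hypothesis of our main theorem is necessary. For arbitrary domains, we give one algorithm that competes with every attainable bound of the form $\sum_t\psi(\Delta_t)$ with $\psi$ convex.
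\end{itemize}

\paragraph{Application to Constrained Estimation}
Norm, sign and simplex constraints are often imposed because the unconstrained solution violates them. The gradient at the minimizer is then determined by Lagrange multipliers, which need not shrink when the data drift slowly. Our results show that slow drift still has only a quadratic cost in these problems.

\section{Related Work}

Dynamic regret goes back to \citet{Zinkevich03}. For strongly convex and smooth losses, \citet{Mokhtari16} proved an $O(P_T^*)$ bound. \citet{Yang16} obtained the same order for smooth convex losses with interior minimizers. \citet{Zhang17} introduced $S_T^*$, proved \eqref{eq:old} and an $\Omega(S_T^*)$ lower bound, and treated semi-strongly convex and self-concordant losses as well. In the self-concordant case the minimizers are interior, so the issue studied here does not arise.

The closest later results are those of \citet{Zhao21} and \citet{Chang20}. The former add to \eqref{eq:old} a bound in terms of the functional variation of \citet{Besbes15}, and keep the condition $\Gamma_T=O(S_T^*)$. The functional variation can be linear in $T$ even when the minimizer never moves. The latter obtain $O(S_T^*)$ with one gradient per round in the unconstrained case. Their constrained bound has an extra term proportional to $\sum_t\|\nabla f_t(x_t^*)\|$. Under bounded steps, \citet{Madden21} study the distance to the minimizer, which in general controls the loss only to first order when a constraint binds.

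Another line of work competes with arbitrary comparators of path-length $P$. For strongly convex losses, the rate is $\widetilde O(1+T^{1/3}P^{2/3})$ \citep{Baby22,Wang26}. Applied to the minimizers, it gives $\widetilde O(1+T^{2/3}(S_T^*)^{1/3})$, which does not improve on $\sqrt{TS_T^*}$. We are not aware of an earlier bound that beats $\sqrt{TS_T^*}$ in terms of $T$ and $S_T^*$ alone.

Several of our tools are classical. Treating nearly active constraints as active is standard in nonlinear programming \citep{Bertsekas82,Facchinei98}. Our description of nondegenerate domains follows the cone reducibility of \citet{Bonnans00}. Tuning a parameter by the loss incurred so far is in the spirit of \citet{Auer02}. Section~\ref{sec:any} uses minimax duality, as in \citet{Abernethy09}, and multiplicative updates with entropic projections, as in \citet{Herbster01}.

\section{Online Learning with Minimizers on the Boundary}

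We first present the algorithm and its guarantee, then the lower bounds, and finally the case of an arbitrary domain.

\subsection{Domains with a Snap Map}

Throughout, $\X\subset\R^d$ is a convex body of diameter $D$, that is, a compact convex set with nonempty interior. A set of lower dimension is considered within its affine hull. We write $\X_t^*$ for the set of minimizers of $f_t$ over $\X$.

\begin{assumption}\label{asp}
Every $f_t$ is convex on $\X$ and satisfies the following conditions.
\begin{enumerate}
\item $\nabla f_t$ is $L$-Lipschitz on $\X$, and $\|\nabla f_t(x)\|\le G$ for all $x\in\X$.
\item $f_t(x)-\min_\X f_t\ge\frac\lambda2\dist^2(x,\X_t^*)$ for all $x\in\X$.
\end{enumerate}
\end{assumption}

The second condition is semi-strong convexity, and it follows from $\lambda$-strong convexity. For a starting point $z_1\in\X$, define
\[
\Delta_1=\dist(z_1,\X_1^*),\qquad \Delta_t=\max_{u\in\X_{t-1}^*}\dist(u,\X_t^*)\quad(t\ge2),\qquad \Gamma_T=\sum_{t=1}^T\max_{y\in\X_t^*}\|\nabla f_t(y)\|^2.
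\]
For unique minimizers these agree with the earlier definitions. In general, $\Delta_t$ is at most the quantity $\max_x\|\Pi_{\X_t^*}(x)-\Pi_{\X_{t-1}^*}(x)\|$ used by \citet{Zhang17}, where $\Pi$ denotes Euclidean projection.

\begin{definition}
A \emph{gauge} is a convex function $\phi$ on $[0,\infty)$ with $(r-1)_+\le\phi(r)\le r$. Put $\phi_\delta(r)=\delta\phi(r/\delta)$ for $\delta>0$, and $\phi_0(r)=r$. The \emph{hinge} gauge has $\phi_\delta(r)=(r-\delta)_+$, and the \emph{soft} gauge has $\phi_\delta(r)=r^2/(r+\delta)$.
\end{definition}

For every gauge, $\phi_\delta(r)$ is convex and nondecreasing in $r$, and nonincreasing in $\delta$. Moreover, for $a>0$,
\begin{equation}\label{eq:gauge}
(r-\delta)_+\le\phi_\delta(r)\le r,\qquad \phi_{a\delta}(ar)=a\phi_\delta(r).
\end{equation}
Let $N(y)=\{g:\ip{g}{x-y}\ge0\text{ for all }x\in\X\}$ be the cone of inward normals at $y\in\X$. If $y$ minimizes $f$ over $\X$, then $\nabla f(y)\in N(y)$.

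\begin{definition}\label{def:snap}
A \emph{snap map} with gauge $\phi$ and constants $H\ge1$, $\rho\ge0$, $c\ge1$ assigns to each $z\in\X$ and $\delta>0$ a point $x=\Snap_\delta(z)\in\X$ such that $\|x-z\|\le H\delta$ and
\begin{equation}\label{eq:snap}
\ip{g}{x-y}\le\|g\|\big(\rho\delta^2+c\,\phi_\delta(\|y-z\|)\big)\qquad\text{for all }y\in\X,\ g\in N(y).
\end{equation}
We set $\Snap_0(z)=z$, which satisfies both conditions for $\delta=0$.
\end{definition}

For the hinge gauge, \eqref{eq:snap} says in particular that every supporting hyperplane touching $\X$ within distance $\delta$ of $z$ passes within $\rho\delta^2$ of the single point $x$. On any domain, the identity is a snap map for the gauge $\phi(r)=r$. Better gauges are available under a standard constraint qualification.

\begin{definition}
The body $\X$ is \emph{reducible} to a family of cones if every $p\in\X$ has an open neighborhood $U$ with $\X\cap U=F^{-1}(C)$. Here $C$ is a cone of the family, lying in a Euclidean space $E$, and $F:U\to E$ is a $C^2$ map whose derivative $F'(p)$ is onto.
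\end{definition}

\begin{proposition}\label{prop:domains}
The following domains have snap maps.
\begin{enumerate}
\item The unit ball has one for the hinge gauge with $(H,\rho,c)=(2,8,4)$. The cube $[0,1]^d$ has one for the hinge gauge with $(H,\rho,c)=(\sqrt d,4,2)$. Both maps take $O(d)$ time.
\item Every body reducible to polyhedral cones has one for the hinge gauge.
\item Every body reducible to cones of positive semidefinite block-diagonal matrices has one for the soft gauge.
\end{enumerate}
\end{proposition}

\begin{example}
Part 2 covers every polytope: take $F(u)=u-p$, and let $C$ be the tangent cone at $p$. It also covers every convex body given by finitely many $C^2$ inequalities whose active gradients are linearly independent at each point: let $F$ list the active constraints, and let $C$ be an orthant.

Part 3 covers bodies $\{x:A(x)\succeq0\}$, with $A$ affine, that are nondegenerate in the sense of \citet{Alizadeh97}. This means that at each feasible $p$ the map $h\mapsto V^\top(A(p+h)-A(p))V$ is onto the symmetric matrices, where the columns of $V$ form a basis of $\ker A(p)$. Here $F$ is the Schur complement in $A(\cdot)$ of the block on the range of $A(p)$. The positive semidefinite matrices of unit trace form such a body.
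\end{example}

Algorithm~\ref{alg} runs OMGD in the background and plays a snapped copy of its iterate. The threshold $\delta_t$ is chosen so that the total cost of snapping never exceeds the first-order loss recorded so far. Set
\[
M=L(H^2+c)+\rho G,\qquad K=\lceil(1+L/\lambda)\ln4\rceil .
\]

\begin{algorithm}[t]
\caption{Snapped Online Multiple Gradient Descent}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The horizon $T$, a point $z_1\in\X$, and a snap map with gauge $\phi$
\FOR{$t=1,\ldots,T$}
\STATE Set $\delta_t=\big(\frac1{MT}\sum_{s<t}\ell_s\big)^{1/2}$ and play $x_t=\Snap_{\delta_t}(z_t)$
\STATE Starting from $z_t$, apply $K$ times the map $u\mapsto\Pi_\X(u-\nabla f_t(u)/L)$ to obtain $z_{t+1}$ \label{line:gd}
\STATE Set $\hat e_t=2\|z_{t+1}-z_t\|$ and $\ell_t=c\,\|\nabla f_t(z_t)\|\,\phi_{\delta_t}(\hat e_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
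Let Assumption~\ref{asp} hold, and let $\X$ have a snap map with gauge $\phi$. Then Algorithm~\ref{alg} satisfies, for all $\delta\ge0$ simultaneously,
\begin{equation}\label{eq:main}
R_T\le168\,MT\delta^2+36\,cG\sum_{t=1}^T\phi_\delta(\Delta_t)+16\,cG\min\{\delta,D\}.
\end{equation}
With $S=\Delta_1^2+S_T^*$, it also satisfies
\begin{equation}\label{eq:keep}
R_T\le16\,c\sqrt{\Gamma_TS}+42\,cLS .
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} at $\delta=0$, together with \eqref{eq:keep}, recovers \eqref{eq:old} up to a factor $O(c)$. The improvement comes from positive $\delta$.

\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, the following bounds hold, where $O(\cdot)$ hides absolute constants.
\begin{enumerate}
\item For the hinge gauge, if $\Delta_t\le\sigma$ for all $t\ge2$, then $R_T=O(MT\sigma^2+cGD)$.
\item For the hinge gauge and every $q\ge1$,
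\[
R_T=O\Big((MT)^{\frac{q-1}{q+1}}\Big(cG\sum_{t=2}^T\Delta_t^q\Big)^{\frac2{q+1}}+cGD\Big).
\]
\item For the hinge or the soft gauge, $R_T=O\big((MT)^{1/3}(cGS_T^*)^{2/3}+cGD\big)$.
\end{enumerate}
\end{corollary}

Indeed, $\phi_\delta(\Delta_1)\le D$, and the first claim follows by taking $\delta=\sigma$. For the others, use $(r-\delta)_+\le r^q\delta^{1-q}$ or $r^2/(r+\delta)\le r^2/\delta$, and balance the two terms.

\begin{example}
Let $\Delta_t=T^{-1/2}$ for $t\ge2$, and let $\Gamma_T=\Theta(T)$. Then \eqref{eq:old} gives $O(\sqrt T)$. Corollary~\ref{cor:rates} gives $O(1)$ on balls and polytopes, and $O(T^{1/3})$ on nondegenerate semidefinite domains.
\end{example}

\subsection{Lower Bounds}

The results of this subsection apply to randomized learners that see each $f_t$ in full after playing. The losses are quadratics with Hessian $LI$, so they satisfy Assumption~\ref{asp} for every $\lambda\le L$.

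\begin{theorem}\label{thm:lower}
Let $\X$ be any convex body, $G\ge2LD$, $T\ge4$, and $D\ge a_1\ge\dots\ge a_{T-1}\ge0$. For every learner, there is a sequence satisfying Assumption~\ref{asp} such that the $i$-th largest of $\Delta_2,\ldots,\Delta_T$ is at most $a_i$ for all $i$, and
\[
\E R_T\ge\frac1{96}\min_{\delta\ge0}\Big\{LT\delta^2+G\sum_{i}(a_i-\delta)_+\Big\}.
\]
\end{theorem}

For the hinge gauge, Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor $O(M/L)$ and an additive $O(cGD)$. Neither depends on $T$ or on the steps, and on the unit ball neither depends on $d$. Algorithm~\ref{alg} is thus optimal under any restriction on the steps that is preserved by permuting and shortening them. Examples are budgets on $P_T^*$, on $S_T^*$, on the largest step and on the number of moves, and any combination of these.

For instance, fix a budget $B$ with $(G/(LT))^2\le B\le LTD^3/G$. Put $s=(GB/(LT))^{1/3}$, and let the list have $\lfloor B/s^2\rfloor$ entries equal to $s$ and zeros otherwise. Comparing $\delta$ with $s/2$ shows that the minimum is at least $LTs^2/4$. Hence the regret under $S_T^*\le B$ is $\Omega((LT)^{1/3}(GB)^{2/3})$ on every body, matching part 3 of Corollary~\ref{cor:rates}.

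The hinge gauge is not available on all domains. Consider the following bodies, with coordinates $(u,v,w)\in\R^3$:
\[
\X^{\rm cone}=\{\sqrt{u^2+v^2}\le w\le1\},\qquad \X^{\rm deg}=\{|u|\le w,\ v^2\le w\le1\}.
\]

\begin{proposition}\label{prop:examples}
Let $G\ge2LD$ and $0<\sigma\le1$. For every learner, there is a sequence satisfying Assumption~\ref{asp}, with $\Delta_t\le2\sigma$ for all $t\ge2$, such that $\E R_T\ge LT\sigma^{4/3}/8$ if $\X=\X^{\rm cone}$, and $\E R_T\ge GT\sigma/12$ if $\X=\X^{\rm deg}$.
\end{proposition}

Near its apex, $\X^{\rm cone}$ is a linear image of the $2\times2$ positive semidefinite cone. At its other points, the active constraints are smooth and have independent gradients. It therefore has a snap map for the soft gauge, and Corollary~\ref{cor:rates} gives the matching bound $O(1+T\sigma^{4/3})$. On $\X^{\rm deg}$, the path-length bound cannot be improved even when all steps are short.

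\subsection{Arbitrary Convex Bodies}\label{sec:any}

We now ask for the best guarantee on a given body. In this subsection, $\F$ is the class of $\lambda$-strongly convex losses that satisfy Assumption~\ref{asp}, and $x_f^*$ is the minimizer of $f\in\F$. We assume $G\ge2\lambda D$. This is a mild normalization, since strong convexity already forces $G\ge\lambda D/2$.

\begin{definition}
A convex nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ is \emph{attainable} if some learners, one for each horizon, guarantee $\E R_T\le\sum_{t=2}^T\psi(\Delta_t)+o(T)$ uniformly over sequences in $\F$. These learners may be randomized and may see each loss in full after playing.
\end{definition}

\begin{theorem}\label{thm:iff}
A convex body has a snap map with gauge $\phi$ if and only if there is a constant $A$ such that $r\mapsto A(\delta^2+\phi_\delta(r))$ is attainable for every $\delta>0$.
\end{theorem}

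Thus the hypothesis of Theorem~\ref{thm:main} cannot be weakened. Our last result needs neither a snap map nor a gauge.

\begin{theorem}\label{thm:any}
Let $\X$ be any convex body and $n=\lceil\log_2T\rceil+1$. There is a deterministic algorithm, using $K$ gradients per round, such that for every sequence in $\F$ and every attainable $\psi$,
\[
R_T\le4\sum_{t=1}^T\psi(32\Delta_t)+7GD+\frac{2G^2n^2}{\lambda T}.
\]
\end{theorem}

The algorithm does not depend on $\psi$, and the last two terms are $O(G^2/\lambda)$ uniformly in $T$. It requires optimization over the geometry of $\X$, and we do not claim that it is computationally efficient.

\section{Analysis}

This section proves the results in the order in which they are needed.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $y_t=\Pi_{\X_t^*}(z_t)$ and $e_t=\|z_t-y_t\|$. The next lemma shows that $e_t$ can be observed up to a constant factor, and that it is controlled by the steps.

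\begin{lemma}\label{lem:track}
We have $e_t\le\hat e_t\le\min\{4e_t,2D\}$. For every convex nondecreasing $\psi$ on $[0,\infty)$,
\begin{equation}\label{eq:transfer}
\sum_{t=1}^T\psi(e_t)\le\sum_{t=1}^T\psi(2\Delta_t).
\end{equation}
\end{lemma}

Write $g_t=\nabla f_t(y_t)\in N(y_t)$, $h_t=\nabla f_t(z_t)$ and $m_t=\|h_t-g_t\|$. Then $m_t\le\min\{Le_t,2G\}$. Smoothness and convexity, both applied at $z_t$, give
\begin{align*}
f_t(x_t)-f_t(y_t)&\le\ip{h_t}{x_t-y_t}+\tfrac L2\|x_t-z_t\|^2\\
&\le\ip{g_t}{x_t-y_t}+m_t(e_t+H\delta_t)+\tfrac L2H^2\delta_t^2 .
\end{align*}
By Young's inequality, $m_tH\delta_t\le m_t^2/(2L)+LH^2\delta_t^2/2\le m_te_t/2+LH^2\delta_t^2/2$. By \eqref{eq:snap} and $\phi_{\delta_t}(e_t)\le\min\{e_t,\phi_{\delta_t}(\hat e_t)\}$,
\[
\ip{g_t}{x_t-y_t}\le\rho G\delta_t^2+c(\|h_t\|+m_t)\phi_{\delta_t}(e_t)\le\rho G\delta_t^2+\ell_t+cm_te_t .
\]
Since $c\ge1$, the regret in round $t$ is at most $M\delta_t^2+\ell_t+\frac52cm_te_t$. Let $\Lambda=\sum_{t=1}^T\ell_t$. The choice of $\delta_t$ gives $M\delta_t^2\le\Lambda/T$, so
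\begin{equation}\label{eq:split}
R_T\le2\Lambda+\frac52c\sum_{t=1}^Tm_te_t .
\end{equation}

We first bound $\Lambda$. Fix $\delta\ge0$, and let $t_0\le T$ be the last round with $\delta_{t_0}\le8\delta$. It exists because $\delta_1=0$. The earlier rounds contribute
\[
\sum_{t<t_0}\ell_t=MT\delta_{t_0}^2\le64MT\delta^2 .
\]
By \eqref{eq:gauge} and $\hat e_{t_0}\le2D$,
\[
\ell_{t_0}\le cG\hat e_{t_0}\le8cG\min\{\delta,D\}+cG\phi_{8\delta}(\hat e_{t_0}).
\]
For $t>t_0$ we have $\delta_t>8\delta$, and therefore $\ell_t\le cG\phi_{8\delta}(\hat e_t)$. Lemma~\ref{lem:track}, applied to $\psi(r)=\phi_{8\delta}(4r)$, yields
\[
\sum_t\phi_{8\delta}(\hat e_t)\le\sum_t\phi_{8\delta}(8\Delta_t)=8\sum_t\phi_\delta(\Delta_t).
\]
Altogether,
\begin{equation}\label{eq:Lambda}
\Lambda\le64MT\delta^2+8cG\min\{\delta,D\}+8cG\sum_t\phi_\delta(\Delta_t).
\end{equation}

We next bound the last term of \eqref{eq:split}. If $e_t\le4\delta$, then $m_te_t\le16L\delta^2$. Otherwise, $m_te_t\le2Ge_t\le4G(e_t-2\delta)$. Using \eqref{eq:transfer} with $\psi(r)=(r-2\delta)_+$, we get
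\begin{equation}\label{eq:me}
\sum_tm_te_t\le16LT\delta^2+8G\sum_t(\Delta_t-\delta)_+\le16LT\delta^2+8G\sum_t\phi_\delta(\Delta_t).
\end{equation}
Since $cL\le M$, inequalities \eqref{eq:split}--\eqref{eq:me} imply \eqref{eq:main}.

For \eqref{eq:keep}, note that $\ell_t\le4c(\|g_t\|+Le_t)e_t$ and $m_te_t\le Le_t^2$. By \eqref{eq:transfer}, $\sum_te_t^2\le4S$. Then \eqref{eq:split} and the Cauchy--Schwarz inequality give
\[
R_T\le8c\sum_t\|g_t\|e_t+\frac{21}2cL\sum_te_t^2\le16c\sqrt{\Gamma_TS}+42cLS .
\]

\subsection{Proof of Lemma~\ref{lem:track}}

The contraction argument is known \citep{Mokhtari16,Zhang17,Necoara19}, and we recall it. Let $v=\Pi_\X(u-\nabla f_t(u)/L)$ and $y\in\X_t^*$. The point $v$ minimizes over $\X$ the $L$-strongly convex function
\[
Q(x)=f_t(u)+\ip{\nabla f_t(u)}{x-u}+\tfrac L2\|x-u\|^2 .
\]
Hence
\[
f_t(v)\le Q(v)\le Q(y)-\tfrac L2\|v-y\|^2\le f_t(y)+\tfrac L2\|u-y\|^2-\tfrac L2\|v-y\|^2 .
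\]
It follows that $\|v-y\|\le\|u-y\|$. Taking $y=\Pi_{\X_t^*}(u)$ and using semi-strong convexity, we also get $(L+\lambda)\dist^2(v,\X_t^*)\le L\dist^2(u,\X_t^*)$. Since $(L/(L+\lambda))^K\le1/4$, after $K$ steps we have
\[
\|z_{t+1}-y_t\|\le e_t,\qquad\dist(z_{t+1},\X_t^*)\le e_t/2 .
\]
The first inequality gives $\hat e_t\le4e_t$. The second gives $e_t\le\|z_{t+1}-z_t\|+e_t/2$, that is, $e_t\le\hat e_t$. The bound $\hat e_t\le2D$ is immediate.

With $e_0=0$, the second inequality also gives $e_t\le e_{t-1}/2+\Delta_t$ for all $t\ge1$. By monotonicity and convexity,
\[
\psi(e_t)\le\tfrac12\psi(e_{t-1})+\tfrac12\psi(2\Delta_t).
\]
Summing over $t$ and using $\psi(e_0)\le\psi(e_T)$ proves \eqref{eq:transfer}.

\subsection{Proof of Proposition~\ref{prop:domains}}

Write $r=\|y-z\|$. For any fixed $\delta_0>0$, the choice $x=z$ works for all $\delta>\delta_0$ with $\rho=1/\delta_0$, because then $r\le\delta^2/\delta_0+(r-\delta)_+$. So only small $\delta$ need attention.

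\paragraph{The ball}
If $\|z\|<1-2\delta$, take $x=z$. Otherwise, let $x$ be a point of the unit sphere nearest to $z$. In both cases $\|x-z\|\le2\delta$. A nonzero $g\in N(y)$ requires $\|y\|=1$ and $g=-\|g\|y$. For such $y$ we have $\|x-z\|\le r$, and so $\|x-y\|\le2r$.

If $r>2\delta$, then $\ip g{x-y}\le2r\|g\|\le4(r-\delta)\|g\|$. If $r\le2\delta$, then $x$ lies on the sphere, and
\[
\ip g{x-y}=\tfrac12\|g\|\|x-y\|^2\le8\delta^2\|g\| .
\]

\paragraph{The cube}
Take $\delta_0=1/4$. For $\delta\le1/4$, let $x_i=\Pi_{[0,1]}((z_i-\delta)/(1-2\delta))$. Then
\[
|x_i-z_i|\le\delta,\qquad x_i\le2(z_i-\delta)_+,\qquad1-x_i\le2(1-z_i-\delta)_+ .
\]
Since $g_i\ne0$ only when $y_i\in\{0,1\}$,
\[
\ip g{x-y}\le2\sum_i|g_i|\,(|z_i-y_i|-\delta)_+\le2\|g\|\dist\big(z-y,[-\delta,\delta]^d\big)\le2\|g\|(r-\delta)_+ .
\]

\paragraph{Reducible bodies}
We first solve the problem on the model cones. Let $C^*$ denote the dual cone. Matrices carry the Frobenius norm.

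\begin{lemma}\label{lem:cone}
Let $C$ be a polyhedral cone or a cone of positive semidefinite block-diagonal matrices. There is $\kappa\ge1$ such that, for all $w\in C$ and $\theta>0$, some $w'\in C$ with $\|w'-w\|\le\kappa\theta$ has the following property. Whenever $v\in C$, $\|v-w\|\le\theta$, $\mu\in C^*$ and $\ip\mu v=0$, we have
\[
\ip\mu{w'}=0\quad\text{(polyhedral case)},\qquad\ip\mu{w'}\le\|\mu\|\,\|v-w\|^2/\theta\quad\text{(semidefinite case)}.
\]
\end{lemma}

Near each $p\in\X$, the map $F$ can be completed by a linear map to a local $C^2$ diffeomorphism, by the inverse function theorem. Cover $\X$ by finitely many smaller neighborhoods of this kind. We obtain $\varepsilon>0$, $\beta\ge1$ and finitely many pairs $(F,C)$ such that, for each $z\in\X$, one pair has the following properties on the closed ball $W$ of radius $\varepsilon$ around $z$.
\begin{enumerate}
\item[(a)] A point $u\in W$ lies in $\X$ if and only if $F(u)\in C$.
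\item[(b)] $F$ and $F'$ are $\beta$-Lipschitz on $W$, and $\|\mu\|\le\beta\|F'(u)^\top\mu\|$ for all $u\in W$ and all $\mu$.
\item[(c)] If $\beta\|w'-F(z)\|\le\varepsilon$, then $w'=F(x)$ for some $x$ with $\|x-z\|\le\beta\|w'-F(z)\|$.
\end{enumerate}
Let $\kappa$ be the largest constant of Lemma~\ref{lem:cone} among these cones. Put $H=2\kappa\beta^2$ and $\delta_0=\varepsilon/(2H)$. For $\delta\le\delta_0$, apply the lemma with $w=F(z)$ and $\theta=2\beta\delta$. By (c) and (a), there is $x\in\X$ with $F(x)=w'$ and $\|x-z\|\le H\delta$. We verify \eqref{eq:snap} for this $x$.

If $r>2\delta$, then $\|x-y\|\le(1+H/2)r\le(H+2)(r-\delta)$, which suffices.

If $r\le2\delta$, then $y$ is interior to $W$ and locally minimizes $\ip g\cdot$ subject to $F(\cdot)\in C$. Since $F'(y)$ is onto, the Lagrange multiplier rule gives $\mu\in C^*$ with $g=F'(y)^\top\mu$ and $\ip\mu{F(y)}=0$. By (b), $\|\mu\|\le\beta\|g\|$ and $\|F(y)-w\|\le\beta r\le\theta$. Taylor's formula yields
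\[
\ip g{x-y}\le\ip\mu{F(x)-F(y)}+\tfrac\beta2\|\mu\|\|x-y\|^2\le\ip\mu{w'}+\tfrac{\beta^2}2(H+2)^2\delta^2\|g\| .
\]
Now use Lemma~\ref{lem:cone} with $v=F(y)$. In the polyhedral case, $\ip\mu{w'}=0$. In the semidefinite case, $r+\delta\le3\delta$ gives
\[
\ip\mu{w'}\le\beta^2\|g\|\frac{r^2}{2\delta}\le\frac32\beta^2\|g\|\frac{r^2}{r+\delta}.
\]
This proves parts 2 and 3.

\subsection{Proof of Lemma~\ref{lem:cone}}

Let $C=\{v:\ip{b_i}v\ge0\text{ for all }i\}$, with finitely many unit vectors $b_i$. Set $I=\{i:\ip{b_i}w\le\theta\}$. Consider the linear system $w'\in C$, $\ip{b_i}{w'}\le0$ for $i\in I$. It is solved by $0$, and $w$ violates each of its inequalities by at most $\theta$.

By the error bound of \citet{Hoffman52}, the distance from a point to the solution set of a feasible linear system is at most a constant times the largest violation, where the constant depends only on the coefficient matrix. There are finitely many sets $I$, so a solution $w'$ exists within $\kappa\theta$ of $w$, with $\kappa$ depending only on $C$.

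By Farkas' lemma, $\mu=\sum_i\mu_ib_i$ with $\mu_i\ge0$. If $\mu_i>0$, then $\ip{b_i}v=0$, so $\ip{b_i}w\le\theta$ and $i\in I$. Thus $\ip\mu{w'}=0$.

For semidefinite matrices of order $m$, obtain $w'$ from $w$ by setting to zero all eigenvalues that are at most $\theta$. This preserves the blocks, and it gives $\|w'-w\|\le\sqrt m\,\theta$ and $w'\preceq w^2/\theta$. Since $\mu,v\succeq0$ and $\tr(\mu v)=0$, we have $\mu v=v\mu=0$. Therefore
\[
\theta\ip\mu{w'}\le\tr(\mu w^2)=\tr\big(\mu(w-v)^2\big)\le\|\mu\|\|w-v\|^2 .
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a random sequence, independent of the learner, and bound the expected regret. Some realization is then at least as bad as the average.

Choose $b,b'\in\X$ at distance $D$, and let $\nu=(b'-b)/D$. Since $\X$ lies in the ball of radius $D$ around $b'$, we have $\ip\nu{x-b}\ge0$ on $\X$. For $0<s\le D$, define
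\[
q_s(x)=\tfrac L2\|x-b-s\nu\|^2,\qquad q_0(x)=\tfrac L2\|x-b\|^2+\tfrac G2\ip\nu{x-b}.
\]
These losses satisfy Assumption~\ref{asp}. Their minimizers are $b+s\nu$ and $b$, and their minimum values are zero.

A \emph{phase} of depth $s$ has a length $n$ with $4\le n\le\lceil2G/(Ls)\rceil$. Draw $J$ uniformly from $\{2,\ldots,n\}$. The loss is $q_s$ before round $J$ of the phase, and $q_0$ from round $J$ onward.

Let $\xi_i\ge0$ be the value of $\ip\nu{x-b}$ at the point that the learner would play in round $i$ of the phase, had it seen only $q_s$ in this phase. Then $\xi_i$ is independent of $J$, and it describes the actual play when $J\ge i$. The expected regret of the phase is therefore at least
\[
\E\sum_{i=2}^n\Big[\frac1{n-1}\cdot\frac{G\xi_i}2+\frac{n-i}{n-1}\cdot\frac L2(\xi_i-s)^2\Big].
\]
If $\xi_i\ge s/2$, the first term is at least $Gs/(4(n-1))\ge Ls^2/8$. Otherwise, the second term is at least $\frac{n-i}{n-1}Ls^2/8$. Hence the expected regret of the phase is at least
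\begin{equation}\label{eq:phase}
\frac{(n-2)Ls^2}{16}\ge\frac{nLs^2}{32}.
\end{equation}
Call the phase \emph{full} if $n=\lceil2G/(Ls)\rceil$. This length is at least $4$, because $G\ge2LD$. A full phase costs at least $Gs/16$.

Put $a_i=0$ for $i\ge T$, and let $s_j=a_{2j-1}$. Run independent full phases of depths $s_1,s_2,\ldots$, as long as the depth is positive and the phase fits in the horizon. If phase $k$ has positive depth but does not fit, shorten it to the remaining rounds, provided that at least four remain. Use $q_0$ in all leftover rounds. The nonzero steps form an initial segment of $a_1,a_3,a_3,a_5,a_5,\ldots$, so they obey the required bounds.

If all phases of positive depth fit, then
\[
\E R_T\ge\frac G{16}\sum_js_j\ge\frac G{32}\sum_ia_i,
\]
and the claim follows with $\delta=0$.

Otherwise, let $k$ be as above. At most three rounds are left over and at least four belong to phases, so the phases occupy at least $T/2$ rounds. Their depths are at least $s_k$, and \eqref{eq:phase} gives $\E R_T\ge LTs_k^2/64$. The full phases also give
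\[
\E R_T\ge\frac G{16}\sum_{j<k}s_j\ge\frac G{32}\sum_{i\le2k-2}a_i\ge\frac G{32}\sum_i(a_i-s_k)_+ .
\]
Combining the two bounds yields $96\,\E R_T\ge LTs_k^2+G\sum_i(a_i-s_k)_+$.

\subsection{Proof of Proposition~\ref{prop:examples}}

In each round, draw independently and uniformly one of the two losses
\[
f_\pm(x)=\tfrac L2\|x-y_\pm\|^2+\ip{g_\pm}{x-y_\pm}.
\]
We will have $g_\pm\in N(y_\pm)$, $\|g_\pm\|\le G/2$ and $\|y_+-y_-\|=2\sigma$. Then Assumption~\ref{asp} holds, and $f_\pm$ attains its minimum value $0$ at $y_\pm$. It suffices to bound $\bar f=(f_++f_-)/2$ from below on $\X$.

On $\X^{\rm cone}$, let $\tau=\sigma^{2/3}$, and choose $\alpha\in(0,\pi/2]$ with $\sin\alpha=\sigma^{1/3}$. Take
\[
y_\pm=\tau(\cos\alpha,\pm\sin\alpha,1),\qquad g_\pm=\tfrac G3(-\cos\alpha,\mp\sin\alpha,1).
\]
Then $\ip{g_\pm}{y_\pm}=0$, and $\ip{g_\pm}x\ge0$ on the cone. Since $u\le w$ and $1-\cos\alpha\ge\tau/2$,
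\[
\bar f(u,v,w)\ge\tfrac G3(w-u\cos\alpha)+\tfrac L2(w-\tau)^2\ge\tfrac G6w\tau+\tfrac L2(w-\tau)^2 .
\]
Comparing $w$ with $\tau/2$ shows that this is at least $\tau^2\min\{G/12,L/8\}$. Here $D=2$, so $G\ge4L$ and the bound equals $L\sigma^{4/3}/8$.

On $\X^{\rm deg}$, take $y_\pm=(\pm\sigma,\sqrt\sigma,\sigma)$ and $g_\pm=\frac G6(\mp1,-2\sqrt\sigma,2)$. For $x=(u,v,w)$ in the body,
\[
\ip{g_\pm}{x-y_\pm}=\tfrac G6\big[(w\mp u)+(w-2\sqrt\sigma\,v+\sigma)\big]\ge\tfrac G6\big[(w\mp u)+(v-\sqrt\sigma)^2\big]\ge0 .
\]
Averaging and using $w\ge v^2$ gives $\bar f\ge\frac G6[v^2+(v-\sqrt\sigma)^2]\ge G\sigma/12$.

\subsection{Proof of Theorem~\ref{thm:iff}}

If a snap map exists, Theorem~\ref{thm:main} gives attainability with $A=\max\{168M,36cG\}$. The converse rests on the following lemma, which turns a long-run guarantee into a guarantee for one round.

\begin{lemma}\label{lem:dual}
If $\psi$ is attainable, then for every $z\in\X$ there is $x\in\X$ such that
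\[
f(x)-f(x_f^*)\le\psi(2\|x_f^*-z\|)\qquad\text{for all }f\in\F .
\]
This point satisfies $\|x-z\|\le\sqrt{2\psi(0)/\lambda}$.
\end{lemma}

Given $z$ and $\delta$, apply the lemma to $\psi(r)=A(4\delta^2+\phi_{2\delta}(r))$. The resulting point satisfies $\|x-z\|\le\sqrt{8A/\lambda}\,\delta$. For $y\in\X$ and $g\in N(y)$ with $\|g\|=G/2$, the loss $\frac\lambda2\|\cdot-y\|^2+\ip g{\cdot-y}$ belongs to $\F$ and is minimized at $y$. Hence, by \eqref{eq:gauge},
\[
\ip g{x-y}\le4A\delta^2+2A\phi_\delta(\|y-z\|).
\]
By homogeneity in $g$, \eqref{eq:snap} holds with $\rho=8A/G$ and $c=\max\{1,4A/G\}$.

\subsection{Proof of Lemma~\ref{lem:dual}}

Fix $f^1,\ldots,f^m\in\F$ with minimizers $y^1,\ldots,y^m$, and a probability vector $p$. Draw the losses independently according to $p$. Since $x_t$ is independent of $f_t$, every learner has
\[
\E R_T\ge T\min_{x\in\X}\sum_ip_i\big(f^i(x)-f^i(y^i)\big).
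\]
On the other hand, the triangle inequality and convexity give
\[
\psi(\|y^i-y^j\|)\le\tfrac12\psi(2\|y^i-z\|)+\tfrac12\psi(2\|y^j-z\|),
\]
so $\E\psi(\Delta_t)\le\sum_ip_i\psi(2\|y^i-z\|)$ for $t\ge2$. Use attainability, divide by $T$, and let $T\to\infty$. As $p$ was arbitrary,
\[
\max_p\min_{x\in\X}\sum_ip_i\big[f^i(x)-f^i(y^i)-\psi(2\|y^i-z\|)\big]\le0 .
\]
This expression is linear in $p$, and convex and continuous in $x$. By the minimax theorem, one point $x$ satisfies all $m$ inequalities. Each inequality defines a closed subset of the compact set $\X$, so by the finite intersection property one point satisfies them for all $f\in\F$. The last claim follows by taking $f=\frac\lambda2\|\cdot-z\|^2$.

\subsection{Proof of Theorem~\ref{thm:any}}

\paragraph{The algorithm}
Let $r_k=2^{1-k}D$ for $k=1,\ldots,n$, so that $r_n\le D/T$. Define
\begin{align*}
V_k(z,x)&=\sup\{f(x)-f(x_f^*):f\in\F,\ \|x_f^*-z\|\le r_k\},\\
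\U(z)&=\{u\in\R^n:\text{some }x\in\X\text{ has }V_k(z,x)\le u_k\text{ for all }k\}.
\end{align*}
Each $V_k(z,\cdot)$ is nonnegative, convex and $G$-Lipschitz, and $V_k(z,x)\le G(r_k+\|x-z\|)$. Thus $\U(z)$ is a nonempty closed convex subset of $\R_+^n$. It is also closed under increasing any coordinate. Let
\[
\KL(u,w)=\sum_k\big(u_k\ln(u_k/w_k)-u_k+w_k\big).
\]

Generate $z_t$ and $\hat e_t$ as in Algorithm~\ref{alg}. Initialize $w_{1,k}=Gr_k+G^2n/(\lambda T)$. In round $t$, proceed as follows.
\begin{enumerate}
\item Let $u_t$ minimize $\KL(\cdot,w_t)$ over $\U(z_t)$. Play a point $x_t\in\X$ with $V_k(z_t,x_t)\le u_{t,k}$ for all $k$.
\item After computing $\hat e_t$, let $k_t$ be the largest $k$ with $r_k\ge\min\{\hat e_t,D\}$. Obtain $w_{t+1}$ from $u_t$ by halving coordinate $k_t$.
\end{enumerate}
Since coordinates can be increased freely in $\U(z_t)$, we have $u_t\ge w_t$ coordinatewise. All these vectors therefore stay positive.

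\paragraph{Comparison with a fixed vector}
By Lemma~\ref{lem:track}, $e_t\le r_{k_t}$, so the regret in round $t$ is at most $u_{t,k_t}$. Let $u$ belong to $\U(z)$ for every $z$. The Pythagorean inequality for Bregman projections gives $\KL(u,u_t)\le\KL(u,w_t)$, and a direct computation gives
\[
\KL(u,w_{t+1})=\KL(u,u_t)+u_{k_t}\ln2-u_{t,k_t}/2 .
\]
Summing over $t$ yields
\begin{equation}\label{eq:md}
R_T\le2\KL(u,w_1)+2\ln2\sum_{t=1}^Tu_{k_t}.
\end{equation}

\paragraph{Choice of the vector}
Fix an attainable $\psi$, and put $\tau=\sqrt{2\psi(0)/\lambda}$. We claim that some $u\in\bigcap_z\U(z)$ satisfies
\begin{equation}\label{eq:comp}
u_k\le\min\{\psi(2r_k),G(r_k+\tau)\}\ \text{ for all }k,\qquad u_n\le\psi(0)+2Gr_n .
\end{equation}
If $\psi(2r_n)\le\psi(0)+2Gr_n$, let $u_k$ equal the minimum in \eqref{eq:comp}. The point given by Lemma~\ref{lem:dual} shows that $u\in\U(z)$. Otherwise, convexity gives $\psi(r)\ge Gr$ for all $r\ge2r_n$. In that case take $u_k=Gr_k$, which lies in $\U(z)$ by the choice $x=z$.

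If $k_t<n$, then $r_{k_t}<2\hat e_t\le8e_t$, and so $u_{k_t}\le\psi(16e_t)$. If $k_t=n$, then $u_{k_t}\le\psi(0)+2GD/T$. By \eqref{eq:transfer},
\[
\sum_{t=1}^Tu_{k_t}\le\sum_{t=1}^T\psi(32\Delta_t)+2GD .
\]

It remains to bound $\KL(u,w_1)$. Its $k$-th term is at most $w_{1,k}$ when $u_k\le w_{1,k}$. Otherwise, by \eqref{eq:comp}, it is at most
\[
\frac{(u_k-w_{1,k})^2}{2w_{1,k}}\le\frac{G^2\tau^2\lambda T}{2G^2n}=\frac{T\psi(0)}n .
\]
Hence $\KL(u,w_1)\le2GD+G^2n^2/(\lambda T)+T\psi(0)$. Substituting both bounds into \eqref{eq:md}, and using $T\psi(0)\le\sum_t\psi(32\Delta_t)$, completes the proof.

\section{Conclusion and Future Work}

We have removed the small-gradient condition from the squared path-length theory of dynamic regret. On polytopes and on nondegenerate smooth domains, snapping the iterate of OMGD gives a bound in terms of the excess path-length, and this bound is optimal for every list of step lengths. Snap maps exist exactly when bounds of this kind are possible. On an arbitrary body, one algorithm competes with all attainable convex additive bounds.

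Two questions remain open. The constants for general reducible bodies come from a compactness argument, and we have not determined their best dependence on the dimension or on $G/L$. It would also be useful to know when the guarantee of Theorem~\ref{thm:any} can be achieved in polynomial time from a projection oracle alone.

\end{document}
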